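# Hall-Type Theorems for Hypergraphs in Quasi-Polynomial Time: At and Below Haxell's Bound

Claude

*Autonomous unpublished manuscript*

#### Abstract

Let $H$ be an $r$-uniform bipartite hypergraph with bipartition $(A,B)$, where $r\ge3$ and $n=|A|$. For $X\subseteq A$, let $H_X$ be the hypergraph that the hyperedges incident to $X$ form on $B$. Haxell proved that $H$ has a perfect matching if the transversal number of every $H_X$ exceeds $(2r-3)(|X|-1)$. The known efficient algorithms for this theorem need a constant slack in the condition and a fixed $r$. We give a deterministic algorithm that needs neither and runs in time $n^{O(\log n)}$ times a polynomial in the input size. The result extends to matroid constraints and to independent transversals. For $r=3$ we also go below Haxell's constant $3$. Within the same time bound, we find a perfect matching whenever the matching number of every $H_X$ exceeds $\lambda(|X|-1)$, where $\lambda=(3+\sqrt5)/2<2.62$. We do not reach the constant $2$ of the Aharoni–Haxell theorem.

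**Keywords and phrases** hypergraph matching, Hall's theorem, matroid intersection, local search

## 1 Introduction

Hall-type theorems for hypergraphs are useful tools for rounding linear programming (LP) relaxations. Asadpour, Feige, and Saberi [5] adapted the argument of Haxell [13] to bound an integrality gap for max-min allocation. Fukunaga [10] used the theorem of Aharoni and Haxell [2] to bound the integrality gap of the time-indexed LP for coflow scheduling. Neither argument gave an efficient rounding algorithm. Haxell's proof is a local search whose analysis allows exponentially many steps, and the proof of Aharoni and Haxell uses Sperner's lemma.

Annamalai [3] made Haxell's theorem algorithmic under a stronger hypothesis, in which the constant $2r-3$ is replaced by $2r-3+\epsilon$. His algorithm runs in polynomial time for fixed $r$ and $\epsilon>0$. The slack is essential to its analysis, because it forces the search tree to grow geometrically.

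Less is known below Haxell's constant. For $3$-uniform hypergraphs, the Aharoni–Haxell theorem needs only the constant $2$ in a condition on matching numbers, whereas Annamalai's algorithm needs $3+\epsilon$. Fukunaga [10] asked for an algorithmic version of this case. The approximation factors for coflow scheduling have since been improved by other methods [7], but those methods do not address the general matching question.

### 1.1 Our contribution

We give algorithms that work at Haxell's constant for every $r\ge3$, and below it for $r=3$. They are deterministic. Their running time is *quasi-polynomial*, by which we mean $n^{O(\log n)}$ times a polynomial in the input size, where $n$ is the size of the solution sought.

The first algorithm draws its slack from the search tree itself. A hyperedge blocked by two or more matching hyperedges costs less in Haxell's counting argument than his condition allows. A hyperedge with a single blocker gives no such saving, but it enters the matching as soon as that blocker leaves. We therefore count only hyperedges of the first kind toward the depth of the tree. The accumulated saving then grows geometrically with the depth.

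The second algorithm also rearranges the singly blocked hyperedges so that they agree with a maximum matching. This lowers their cost in the count and forces the search to reach more blockers.

Our results are as follows.

- Under Haxell's condition, with no slack and with $r\ge3$ part of the input, a perfect matching can be found in quasi-polynomial time (Theorem 9).
- The same holds for finding a base of a matroid that is independent in a $k$-matchoid, for $k\ge2$ and under the analogous condition with constant $2k-1$ (Theorem 8). We also remove the slack and the claw-freeness assumption from the independent transversal algorithm of Graf and Haxell [12], at the price of quasi-polynomial time (Theorem 10).
- For $r=3$, a perfect matching can be found in quasi-polynomial time under the Aharoni–Haxell condition with its constant $2$ replaced by $(3+\sqrt5)/2$ (Theorem 12).

These results fall short of a full answer to the question in [10], which asks for the constant $2$ and polynomial time. They also do not improve the approximation factors for coflow scheduling.

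### 1.2 Organization

Section 2 gives definitions and discusses earlier work. Section 3 presents the first algorithm for general matroid constraints, and Section 4 derives its consequences. Section 5 presents the algorithm for $3$-uniform hypergraphs. Section 6 lists open problems.

## 2 Preliminary facts and related studies

### 2.1 Hypergraph perfect matching

We consider hypergraphs $H$ whose nodes are partitioned into $A$ and $B$ so that each hyperedge has one node in $A$ and $r-1$ nodes in $B$. Such a hypergraph is called *$r$-uniform bipartite*. A *matching* is a set of pairwise disjoint hyperedges, and it is *perfect* if it covers $A$.

For $X\subseteq A$, the hypergraph $H_X$ consists of the sets $e\cap B$, where $e$ ranges over the hyperedges meeting $X$. We write $\nu$ for the maximum size of a matching and $\tau$ for the minimum number of nodes meeting all hyperedges.

▶ **Theorem 1** (Haxell [13]). *An $r$-uniform bipartite hypergraph $H$ has a perfect matching if*
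$$\tau(H_X)>(2r-3)(|X|-1)\quad\text{for all } X\subseteq A.\tag{1}$$

▶ **Theorem 2** (Aharoni and Haxell [2]). *An $r$-uniform bipartite hypergraph $H$ has a perfect matching if*
$$\nu(H_X)>(r-1)(|X|-1)\quad\text{for all } X\subseteq A.\tag{2}$$

Our proofs do not use either theorem.

Graf and Haxell [12] extended Annamalai's algorithm to independent transversals in graphs with no large claws, again with a constant slack. Graf, Harris, and Haxell [11] removed the restriction on claws for the special hypothesis that every class has size at least $(2+\epsilon)\Delta$, where $\Delta$ is the maximum degree. We are not aware of an earlier quasi-polynomial algorithm under (1) itself.

We borrow several ideas. Alternating trees with a lexicographic measure of progress are due to Haxell [13]. Poláček and Svensson [16] obtained quasi-polynomial time for max-min allocation, with an $\epsilon$ loss, from trees of logarithmic depth. There, edges for single large items do not count toward the depth (see also [4]), and our treatment of singly blocked elements is in the same spirit. Davies, Rothvoss, and Zhang [8] combined such trees with matroid exchanges. Pairs of conflicting edges with one member in a fixed matching, which we use in Section 5, also occur in the proof of Theorem 2 by Meshulam's edge-deletion method [15].

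### 2.2 Matroid constraints

Let $\mathcal N$ be a matroid of rank $n$ on a finite set $E$, with closure operator $\mathrm{cl}$. The *corank* of a flat $F$ of $\mathcal N$ is $n$ minus the rank of $F$. Let $\mathcal M_1,\dots,\mathcal M_m$ be matroids on sets $E_1,\dots,E_m$ whose union is $E$, with rank functions $\mathrm{rk}_j$. They form a *$k$-matchoid* if each element lies in at most $k$ of the sets $E_j$. All matroids are given by independence oracles.

A *conflict* is a circuit of some $\mathcal M_j$. A set is *feasible* if it contains no conflict. A set $D$ *spans* an element $e$ if, for some $j$, the element $e$ lies in the $\mathcal M_j$-closure of $D\cap E_j$. In particular, $D$ spans its own elements. For $S\subseteq E$, let
$$\tau(S)=\min\Big\{\sum_j \mathrm{rk}_j(S_j)\;:\;S_j\subseteq E_j,\ S\subseteq\bigcup_jS_j\Big\}.$$

Our task is to find a feasible base of $\mathcal N$. Aharoni and Berger [1] gave topological existence theorems for such bases. Constructive results for the related problem of coloring matroid intersections are given in [6].

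## 3 Local search without slack

This section proves the following theorem.

▶ **Theorem 3.** *There is a deterministic algorithm, running in time $n^{O(\log n)}\mathrm{poly}(|E|,m)$, that outputs either a feasible base of $\mathcal N$, or a flat $F$ of corank $d\ge1$ and disjoint sets $Q=\{q_1,\dots,q_t\}$ and $Y$ such that:*

- *(a) $Q\cup Y$ spans every element of $E\setminus F$;*
- *(b) each $q_i$ lies in a conflict contained in $Y\cup\{q_1,\dots,q_i\}$, and each element of $Y$ lies in a conflict contained in $Q\cup Y$;*
- *(c) $|Q|\le|Y|$ and $|Q|+2|Y|\le3(d-1)$.*

We describe a procedure that receives a feasible $\mathcal N$-independent set $R$ with $|R|<n$. It returns either a larger such set or a triple $(F,Q,Y)$ as above. Starting from $R=\emptyset$, at most $n$ calls suffice.

### 3.1 The search structure

The procedure maintains $R$ and a list $q_1,\dots,q_t$ of distinct elements of $E\setminus R$, called *entries*. Let $Q_i=\{q_1,\dots,q_i\}$ and
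$$Y_i=\{y\in R:\ y\text{ lies in a conflict contained in }R\cup Q_i\}.$$
These sets always refer to the current $R$. We have $\emptyset=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_t$. An entry $q_i$ is *free* if no conflict in $R\cup Q_i$ contains it.

The list is divided into consecutive *stages* $1,\dots,L$, which may be empty. Let $t_\ell$ be the number of entries in the first $\ell$ stages, with $t_0=0$, and put
$$\sigma_\ell=|Y_{t_\ell}|-t_\ell .$$
An entry $q_i$ may be assigned an element $\kappa_i$ of $R$, called its *key*. For a position $i$ in stage $\ell$, let
$$Z_i=Y_{t_{\ell-1}}\cup\{\text{keys of the entries of stage $\ell$ before position } i\}.$$
We also use this definition for $i=t+1$, regarded as a position in stage $L$. Informally, $Z_i$ consists of the elements of $R$ that $q_i$ may be used to replace.

We maintain four invariants.

- **(I1)** $Q_{i-1}\cup Y_{i-1}$ does not span $q_i$.
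- **(I2)** $q_i\notin\mathrm{cl}(R\setminus Z_i)$.
- **(I3)** If $q_i$ has a key, then $\kappa_i\in R\setminus Y_{i-1}$, and every conflict in $R\cup Q_i$ that contains $q_i$ also contains $\kappa_i$.
- **(I4)** $\sigma_\ell>\frac65\sigma_{\ell-1}$ for $1\le \ell<L$.

▶ **Lemma 4.** *Every conflict in $R\cup Q_i$ that contains $q_i$ contains an element of $Y_i\setminus Y_{i-1}$.*

**Proof.** Such a conflict $C$ satisfies $C\cap R\subseteq Y_i$. If $C$ avoided $Y_i\setminus Y_{i-1}$, then $C-q_i\subseteq Q_{i-1}\cup Y_{i-1}$, contradicting (I1). ◀

Thus, if $q_i$ is not free, then $Y_i\setminus Y_{i-1}$ is nonempty and contains the key of $q_i$, if there is one. If this set has exactly one element, that element satisfies (I3).

### 3.2 The algorithm

We first define the *exchange* of the first free entry $q_i$. It is used when $R+q_i$ contains a circuit $C$ of $\mathcal N$. By (I2), $C$ meets $Z_i$.

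Order $Z_i$ as follows. First come the keys of stage $1$ in list order, then the rest of $Y_{t_1}$, then the keys of stage $2$, then the rest of $Y_{t_2}$, and so on. The order ends with the keys of the entries that precede $q_i$ in its own stage. No entry before $q_i$ is free, so this order is well defined. Each $Z_g$ with $g\le i$ is an initial segment of it.

Let $y$ be the first element of $C\cap Z_i$. Replace $R$ by $R-y+q_i$ and shorten the list as follows.

- **(A)** If $y$ is the key of $q_h$, delete all entries after $q_h$ and all later stages. Leave $q_h$ without a key.
- **(B)** Otherwise $y\in Y_{t_\ell}\setminus Y_{t_{\ell-1}}$ for a stage $\ell$ before that of $q_i$. Delete all stages after $\ell$.

In both cases $q_i$ leaves the list, and $L$ becomes the last surviving stage.

**Algorithm 1** Augmentation under matroid constraints.

```
 1  start with the empty list and L := 1
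 2  repeat
 3     if some entry is free then
 4        let q_i be the first free entry
 5        if R + q_i is independent in N then return R + q_i
 6        exchange q_i
 7     else
 8        for each keyless q_i of stage L with |Y_i \ Y_{i-1}| = 1,
             make the element of Y_i \ Y_{i-1} its key
 9        Z := Z_{t+1};  F := cl(R \ Z)
10        if some e in E \ F is not spanned by Q_t ∪ Y_t then
             append e to stage L, without a key
11        else if t + 2|Y_t| ≤ 3|Z| then return (F, Q_t, Y_t)
12        else L := L + 1
```

### 3.3 Analysis

▶ **Lemma 5.** *An exchange keeps $R$ feasible and $\mathcal N$-independent, and it preserves (I1)–(I4). It does not change $Y_g$ for any entry $q_g$ before the last surviving stage. In case (A), $q_h$ becomes free. In case (B), $Y_{t_\ell}$ becomes strictly smaller.*

**Proof.** Let $R'=R-y+q_i$. This set is $\mathcal N$-independent because $y\in C$.

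Since $q_i$ is free, for every $g<i$ the conflicts in $R'\cup Q_g$ are exactly the conflicts in $R\cup Q_g$ that avoid $y$. Taking $g=0$ shows that $R'$ is feasible. Moreover, the new $Y_g$ is contained in the old $Y_g-y$, and the set is unchanged if it did not contain $y$. Together with (I3), this proves the last three assertions. It also shows that (I1) and (I4) are preserved. So is (I3), because no surviving key equals $y$.

For (I2), let $q_g$ be a surviving entry. In both cases all elements of $Z_g$ precede $y$. Hence $Z_g$ is unchanged and $C\cap Z_g=\emptyset$. The circuit $C$ is therefore contained in $(R\setminus Z_g)+q_i$, and it contains both $y$ and $q_i$. It follows that $\mathrm{cl}(R'\setminus Z_g)=\mathrm{cl}(R\setminus Z_g)$. ◀

▶ **Lemma 6.** *Algorithm 1 maintains (I1)–(I4), and $L\le2+\log_{6/5}n$ throughout.*

**Proof.** Exchanges are covered by Lemma 5. Line 8 respects (I3) by Lemma 4. It only enlarges the sets $Z_i$, so it also preserves (I2).

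At line 10 no entry is free, so $Z\subseteq Y_t$. The chosen element lies neither in $R\setminus Z$ nor in $Q_t\cup Y_t$. Thus it is a new element of $E\setminus R$, and it satisfies (I1) and (I2) by choice.

Consider line 12. Suppose that stage $L$ has $p$ entries with keys and $u$ without, and let $s=|Y_t\setminus Z|$. After line 8, each keyless entry of this stage contributes at least two elements to $Y_t\setminus Z$. Hence $s\ge2u$. We have
$$t=t_{L-1}+p+u,\qquad |Z|=|Y_{t_{L-1}}|+p,\qquad |Y_t|=|Z|+s.$$
Since the test on line 11 failed,
$$0<t+2|Y_t|-3|Z|=u+2s-\sigma_{L-1}.$$
Therefore
$$\sigma_L-\sigma_{L-1}=s-u\ \ge\ \frac{u+2s}{5}\ >\ \frac{\sigma_{L-1}}5,$$
and (I4) holds after $L$ is increased.

Finally, $\sigma_0=0$ and each $\sigma_\ell$ is an integer less than $n$. By (I4), $\sigma_\ell\ge(6/5)^{\ell-1}$ for $1\le\ell<L$, which gives the bound on $L$. ◀

▶ **Lemma 7.** *Algorithm 1 stops after $n^{O(\log n)}$ iterations.*

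**Proof.** Call an iteration *quiet* if no entry is free at its start. In a quiet iteration, $t\le|Y_t|<n$ by Lemma 4. Define its *signature* as
$$(t_1,-|Y_{t_1}|,\ t_2,-|Y_{t_2}|,\ \dots,\ t_L,-|Y_{t_L}|).$$
We order signatures lexicographically, with each sequence larger than its proper prefixes. We claim that the signature increases from one quiet iteration to the next.

This is clear if a stage is opened, or if the appended entry is not free. Otherwise a sequence of exchanges follows. The last one is of type (B), since type (A) leaves a free entry. Let $\ell$ be the last stage that survives it.

Each earlier exchange in the sequence left a stage after $\ell$. By Lemma 5, it did not change the first $2\ell$ coordinates of the signature. The last exchange preserves the first $2\ell-1$ coordinates and decreases $|Y_{t_\ell}|$. This proves the claim.

By Lemma 6 there are $n^{O(\log n)}$ signatures. Each exchange shortens the list, so at most $n$ exchanges follow any quiet iteration. ◀

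**Proof of Theorem 3.** Each iteration needs polynomially many rank computations, so Lemma 7 gives the running time. A set returned on line 5 is feasible because $q_i$ is free.

Suppose that the algorithm returns on line 11. The corank of $F$ is $d=n-|R|+|Z|\ge|Z|+1$. Property (a) holds because line 10 found no element. Property (b) follows from the definition of $Y_t$ and the fact that no entry is free. Property (c) follows from Lemma 4 and the test on line 11. ◀

## 4 Consequences of the local search

▶ **Theorem 8.** *Suppose that $\mathcal M_1,\dots,\mathcal M_m$ form a $k$-matchoid with $k\ge2$. In time $n^{O(\log n)}\mathrm{poly}(|E|,m)$, one can find either a feasible base of $\mathcal N$ or a flat $F$ of corank $d\ge1$ with*
$$\tau(E\setminus F)\le(2k-1)(d-1).$$

**Proof.** Suppose that Theorem 3 returns $(F,Q,Y)$. By (a),
$$\tau(E\setminus F)\le\sum_j\mathrm{rk}_j\big((Q\cup Y)\cap E_j\big).$$
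The corresponding sum for $Y$ alone is at most $k|Y|$. Now add $q_1,\dots,q_t$ in order. By (b), each entry leaves the rank unchanged in at least one matroid containing it, so it increases the sum by at most $k-1$.

By (c), $|Q|+|Y|\le\frac23(|Q|+2|Y|)\le2(d-1)$. Hence the sum is at most
$$(k-1)|Q|+k|Y|=(k-2)(|Q|+|Y|)+(|Q|+2|Y|)\le(2k-1)(d-1).\qquad◀$$

▶ **Theorem 9.** *Given an $r$-uniform bipartite hypergraph $H$ with $r\ge3$ and $|A|=n$, one can find either a perfect matching or a set $X\subseteq A$ violating (1). The running time is $n^{O(\log n)}$ times a polynomial in the size of $H$, with constants independent of $r$.*

**Proof.** An isolated node of $A$ violates (1), so assume there is none. Let $E$ be the set of hyperedges, and let $\mathcal N$ be the partition matroid that allows one hyperedge at each node of $A$. For each non-isolated $v\in B$, take the rank-one uniform matroid on the hyperedges containing $v$. These matroids form an $(r-1)$-matchoid, and the feasible bases of $\mathcal N$ are the perfect matchings.

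If $F$ is a flat of corank $d$, then $E\setminus F$ is the set of hyperedges meeting some $X\subseteq A$ with $|X|=d$. Moreover, $\tau(E\setminus F)=\tau(H_X)$. The claim now follows from Theorem 8. ◀

An *independent transversal* of a graph with node partition $V_1,\dots,V_n$ is an independent set with one node in each class.

▶ **Theorem 10.** *Given a graph $G$ with node partition $V_1,\dots,V_n$, one can find in time $n^{O(\log n)}\mathrm{poly}(|V(G)|)$ either an independent transversal, or a nonempty set $X$ of classes and a set $D\subseteq V(G)$ such that $|D|\le2(|X|-1)$ and every node in the classes of $X$ has a neighbor in $D$.*

**Proof.** Let $\mathcal N$ be the partition matroid of the classes. Take a rank-one uniform matroid on the two ends of each edge, and one on each single node. The conflicts are then the edges of $G$.

If Theorem 3 returns $(F,Q,Y)$, let $X$ consist of the classes outside $F$, and let $D=Q\cup Y$. As above, $|D|\le2(|X|-1)$. By (a), each node outside $F$ belongs to $D$ or has a neighbor in $D$. By (b), each node of $D$ has a neighbor in $D$. ◀

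As in the algorithm of Graf and Haxell [12], the set $D$ may contain nodes outside the classes of $X$. Haxell's existence theorem [14] has $D$ inside those classes, and we do not make that stronger form algorithmic.

Theorem 8 also rounds fractional solutions.

▶ **Corollary 11.** *Let $\mathcal M_1,\dots,\mathcal M_m$ form a $k$-matchoid with $k\ge2$. Suppose that some point $z$ in the base polytope of $\mathcal N$ satisfies $(2k-1)z(S)\le\mathrm{rk}_j(S)$ for all $j$ and $S\subseteq E_j$. Then a feasible base can be found in quasi-polynomial time.*

**Proof.** A flat $F$ of corank $d$ satisfies $z(E\setminus F)\ge d$. Hence $\tau(E\setminus F)\ge(2k-1)d$, which excludes the second outcome of Theorem 8. ◀

## 5 Below Haxell's bound for 3-uniform hypergraphs

Let $\theta=(\sqrt5-1)/2$ and $\lambda=2+\theta=(3+\sqrt5)/2$. Note that $3-\lambda=\theta^2$.

▶ **Theorem 12.** *Given a $3$-uniform bipartite hypergraph $H$ with $|A|=n$, one can find either a perfect matching or a nonempty set $X\subseteq A$ with*
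$$\nu(H_X)\le\lambda(|X|-1).$$
*The algorithm is deterministic and runs in time $n^{O(\log n)}$ times a polynomial in the size of $H$.*

If $H_A$ is a bipartite graph, then $\nu(H_X)=\tau(H_X)$ by Kőnig's theorem. For such hypergraphs, Theorem 12 lowers the constant in Theorem 9 from $3$ to $\lambda$.

We view $H$ as a multigraph on $B$ in which each edge $e$ has a *color* $c(e)\in A$. Matchings of $H$ are then *rainbow matchings*, that is, matchings whose edges have distinct colors. Let $R$ be a rainbow matching that misses a color $a_0$. It suffices to find either a set $X$ as in the theorem or a rainbow matching that uses $a_0$ and all colors of $R$.

### 5.1 Links and obstacles

A *link* is a pair $(x,y)$ of edges such that $x\notin R$ and $y$ is the only edge of $R$ meeting $x$. The common nodes of $x$ and $y$ are its *centers*, and its other nodes are its *ends*. A link has one center and two ends, unless $x$ and $y$ are parallel, in which case it has two centers.

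The algorithm maintains stages $1,\dots,L$. Stage $\ell$ has a set $P_\ell$ of links and a matching $M_\ell$, which need not be rainbow. Each stage $\ell<L$ also has a set $S_\ell\subseteq R$ of *obstacles*.

Let $A_\ell$ consist of $a_0$, the colors of the obstacles of stages before $\ell$, and the colors $c(y)$ of the links $(x,y)$ of stages up to $\ell$. Let $U_\ell$ be the set of nodes of the links and obstacles of stages before $\ell$. Let $W_\ell$ be the set of nodes of the links in $P_\ell$.

A link in $P_\ell$ is *aligned* if one of its two edges belongs to $M_\ell$. An edge $e\in M_\ell$ is a *candidate* of stage $\ell$ if it avoids $U_\ell$ and is of one of the following types.

- **Type 1.** It avoids $W_\ell$.
- **Type 2.** It has exactly one node in $W_\ell$, and this node is an end of an unaligned link.

The nodes of a candidate outside $W_\ell$ are its *outer nodes*. A candidate of type 1 is *ready* if it meets at most one edge of $R$. A candidate of type 2 is *ready* if $R$ does not cover its outer node. If a candidate is not ready, then $R$ covers all of its outer nodes. No candidate belongs to $R$, because the edges of $R$ with colors in $A_\ell$ have both nodes in $U_\ell\cup W_\ell$.

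We maintain the following invariants.

- **(J1)** All links and obstacles are pairwise node-disjoint.
- **(J2)** Each $(x,y)\in P_\ell$ has $c(x)\in A_\ell$. The arcs $c(y)\to c(x)$, taken over all links, contain no directed cycle.
- **(J3)** The edges of $M_\ell$ have colors in $A_\ell$, and $|M_\ell|>\lambda(|A_\ell|-1)$.
- **(J4)** For $\ell<L$, no candidate of stage $\ell$ is ready, and $S_\ell$ is the set of edges of $R$ that cover outer nodes of these candidates.

Write $p_\ell=|P_\ell|$ and $s_\ell=|S_\ell|$. Expressions such as $p_{<\ell}$ and $s_{\le\ell}$ denote partial sums.

▶ **Lemma 13.** *For every $\ell<L$, we have $|M_\ell|\le3p_{<\ell}+2s_{<\ell}+2p_\ell+s_\ell$.*

**Proof.** Assign weights to the nodes as follows, with weight $0$ on all nodes not mentioned.

- Nodes of $U_\ell$ have weight $1$.
- Nodes of obstacles in $S_\ell$ have weight $1/2$.
- In an unaligned link of $P_\ell$, centers have weight $1$ and ends have weight $1/2$.
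- In an aligned link of $P_\ell$, both nodes of its $M_\ell$-edge have weight $1/2$. The third node, if any, has weight $1$.

The total weight is at most the claimed bound. Since $M_\ell$ is a matching, it suffices to show that the two nodes of each $e\in M_\ell$ have total weight at least $1$.

This is clear if $e$ contains a node of weight $1$ or has both nodes in $W_\ell$. Otherwise $e$ is not the $M_\ell$-edge of an aligned link, so it avoids all such edges. It is therefore a candidate. By (J4), both of its nodes have weight $1/2$. ◀

▶ **Lemma 14.** *The invariants imply $L=O(\log n)$.*

**Proof.** We have $|A_\ell|-1=p_{\le\ell}+s_{<\ell}$. For $\ell<L$, (J3) and Lemma 13 give
$$s_\ell-\theta p_\ell>\theta s_{<\ell}-\theta^2p_{<\ell}.$$
Put $\rho_\ell=s_{\le\ell}-\theta p_{\le\ell}$ and $\rho_0=0$. The inequality says that $\rho_\ell>(1+\theta)\rho_{\ell-1}$.

Assume $L\ge2$. Then $\rho_1>0$, so
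$$\rho_1\cdot(s_1+p_1/\theta)=s_1^2+s_1p_1-p_1^2$$
is a positive integer. Since $s_1+p_1\le n$, we obtain $\rho_1\ge1/(2n)$. The lemma follows because $\rho_\ell\le n$ for all $\ell<L$. ◀

### 5.2 The algorithm

Each color has at most one outgoing arc. By (J2), the arcs therefore lead from any $a\in A_L$ to $a_0$ or to the color of an obstacle. We call this the *path of $a$*. It has the following property.

> (∗) Once the path uses a link of a stage at most $h$, all its subsequent colors belong to $A_h$.

Indeed, such a link leads to a color in $A_h$, and an arc leaving a color in $A_h$ comes from a stage at most $h$.

Let $e$ be an edge, and let $c(e)=c_0,c_1,\dots,c_g$ be an initial part of the path of $c(e)$. Denote its links by $(x_i,y_i)$, where $c(y_i)=c_{i-1}$ and $c(x_i)=c_i$. To *shift* along this part, we remove from $R$ the edges of colors $c_0,\dots,c_g$ and insert $e,x_1,\dots,x_g$.

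By (J1), the result is a rainbow matching provided that $e$ avoids $x_1,\dots,x_g$ and the remaining edges of $R$. It uses the same colors as before, and also $a_0$ if $c_g=a_0$. A shift along the whole path is a *full shift*.

A ready candidate $e$ of stage $L$ is *processed* as follows.

1. **$e$ has type 1 and meets an edge $y\in R$.** Add the link $(e,y)$ to $P_L$.
2. **$e$ has type 1 and meets no edge of $R$.** Perform the full shift.
3. **$e$ has type 2 and meets the edge $x$ of a link $(x,y)$.**
   - (a) If the path of $c(e)$ does not use this link, perform the full shift.
   - (b) Otherwise shift along the part from $c(e)$ to $c(y)$. Replace $(x,y)$ by $(x,e)$, and replace each link $(x_i,y_i)$ of this part by $(y_i,x_i)$.
4. **$e$ has type 2 and meets the edge $y$ of a link $(x,y)$.**
   - (a) If the path of $c(e)$ uses this link, perform the full shift.
   - (b) Otherwise replace $(x,y)$ by $(e,y)$.

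All these shifts are valid. In Cases 2 and 3, the edge $e$ avoids $R$ and every $x_i$ that is inserted. In Case 4(a), it avoids all inserted edges $x_i$, including $x$. The only edge of $R$ that it meets is $y$, which is removed.

To *refresh* stage $L$, we compute a maximum matching $M_L$ of the graph $H_{A_L}$, which takes polynomial time [9]. If $|M_L|\le\lambda(|A_L|-1)$, the algorithm stops and outputs $X=A_L$.

**Algorithm 2** Augmentation in a 3-uniform hypergraph.

```
 1  L := 1;  P_1 := ∅;  refresh stage 1
 2  repeat
 3     if stage L has no ready candidate then
 4        S_L := the edges of R covering outer nodes of its candidates
 5        L := L + 1;  P_L := ∅;  refresh stage L
 6     else
 7        process a ready candidate of stage L
 8        if Case 1 applied then refresh stage L
 9        if a full shift ended at a_0 then return R
10        if a full shift ended at the color of an obstacle in S_h then
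             discard S_h and all stages after h;  L := h
```

### 5.3 Analysis

▶ **Lemma 15.** *Each iteration that does not stop the algorithm preserves (J1)–(J4). Cases 3(b) and 4(b) change neither $A_L$, $M_L$, $p_L$, nor any earlier stage, and they increase the number of aligned links in $P_L$. If line 10 discards stages, then the new last stage has a ready candidate.*

**Proof.** We use two observations. First, an edge of $R$ that is neither an obstacle nor part of a link avoids all links and obstacles. This follows from the definition of a link and the fact that $R$ is a matching. Second, (J4) remains true for stage $\ell$ as long as stages $1,\dots,\ell$ are unchanged and $S_\ell\subseteq R$. This is because $S_\ell$ covers all outer nodes of the candidates of that stage.

*Lines 4–5 and Case 1.* Each edge of $R$ added to the structure covers an outer node, so it avoids the existing links and obstacles by the first observation. In Case 1, so does $e$. Hence (J1) holds. The new arc in Case 1 leads from a new color to a color of $A_L$, so (J2) holds. Refreshing ensures (J3), and line 4 establishes (J4) for the completed stage.

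*Case 4(b).* The outer node of $e$ is uncovered and lies outside $U_L\cup W_L$. Thus $(e,y)$ is a link and (J1) holds. The path of $c(e)$ does not visit $c(y)$, so the new arc $c(y)\to c(e)$ creates no cycle. An unaligned link is replaced by an aligned one, and nothing else changes.

*Case 3(b).* The color $c(y)$ lies in no $A_h$ with $h<L$. By (∗), all links of the shifted part belong to $P_L$. After the shift, the only edge of $R$ meeting $x$ is $e$, and the only one meeting $y_i$ is $x_i$. The new pairs are therefore links. Their only new node is the outer node of $e$, so (J1) holds and all other links remain links.

The arcs between $c(e)$ and $c(y)$ are reversed, and $c(y)\to c(x)$ is replaced by $c(e)\to c(x)$. This re-roots the subtree of $c(y)$ at $c(e)$ and attaches it to the same color as before. Hence (J2) holds and $A_L$ is unchanged. Reversing a link does not affect whether it is aligned, while the unaligned link $(x,y)$ becomes the aligned link $(x,e)$.

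*Full shifts.* Suppose that the shift ends at the color of $z\in S_h$. Since $c(z)\notin A_h$, property (∗) shows that all links of the path belong to stages after $h$. Also, $e$ avoids $U_L$. Thus the inserted edges avoid all links and obstacles of stages up to $h$, including $z$. Among the edges of those links and obstacles, only $z$ leaves $R$. The invariants therefore hold after line 10.

By (J4), the edge $z$ covered an outer node of some candidate of stage $h$. That node is now uncovered, so the candidate is ready. ◀

**Proof of Theorem 12.** Both possible outputs of Algorithm 2 are correct, so it remains to bound the number of iterations. Let $\alpha_\ell$ be the number of aligned links in $P_\ell$. Consider the signature
$$(p_1,\alpha_1,\ \dots,\ p_L,\alpha_L),$$
ordered as in Lemma 7. Opening a stage increases the signature. Case 1 increases $p_L$. Cases 3(b) and 4(b) preserve $p_L$ and increase $\alpha_L$. None of these steps changes an earlier coordinate.

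Now consider a maximal sequence of consecutive full shifts. It has at most $L$ members, since each one decreases $L$ or stops the algorithm. Suppose that the algorithm continues afterwards with last stage $h$. The first $2h$ coordinates are as they were before the sequence. By Lemma 15, stage $h$ has a ready candidate, so the next iteration applies Case 1, 3(b), or 4(b). After that iteration, the signature is larger than it was before the sequence.

By Lemma 14, there are $n^{O(\log n)}$ signatures. Each iteration takes polynomial time, and at most $n$ augmentations are needed. ◀

## 6 Conclusion

We showed that a perfect matching can be found in quasi-polynomial time under Haxell's condition, with no slack and for every $r\ge3$. For $3$-uniform hypergraphs, the same running time suffices under a condition on matching numbers with constant $(3+\sqrt5)/2$.

Two problems remain. The first is to obtain polynomial time. Both algorithms use $O(\log n)$ stages, but each stage may be updated polynomially many times before an earlier one changes. Annamalai [3] avoids this by making many updates at once, and we do not know how to do so without slack.

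The second is to reach the Aharoni–Haxell constant, as asked in [10]. In Lemma 13, a link costs $2$ in its own stage, which matches condition (2), but it costs $3$ in later stages. One way to close the gap would be to let later stages rearrange earlier links without undoing their progress.

#### References

1. Ron Aharoni and Eli Berger. The intersection of a matroid and a simplicial complex. *Transactions of the American Mathematical Society*, 358(11):4895–4917, 2006.
2. Ron Aharoni and Penny Haxell. Hall's theorem for hypergraphs. *Journal of Graph Theory*, 35(2):83–88, 2000.
3. Chidambaram Annamalai. Finding perfect matchings in bipartite hypergraphs. *Combinatorica*, 38(6):1285–1307, 2018.
4. Chidambaram Annamalai, Christos Kalaitzis, and Ola Svensson. Combinatorial algorithm for restricted max-min fair allocation. *ACM Transactions on Algorithms*, 13(3):37:1–37:28, 2017.
5. Arash Asadpour, Uriel Feige, and Amin Saberi. Santa Claus meets hypergraph matchings. *ACM Transactions on Algorithms*, 8(3):24:1–24:9, 2012.
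6. Stephen Arndt, Benjamin Moseley, Kirk Pruhs, Chaitanya Swamy, and Michael Zlatin. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. arXiv:2604.03735, 2026.
7. Mikhail Cherniavskii, Arseni Fedorovich, Mikhail Koshelev, Andrey Kupavskii, Stanislav Moiseev, Fedor Ozhegov, and Alexander Shekhovtsov. Improved approximations for coflow scheduling via iterated rounding and stable matchings. arXiv:2610.16068, 2026.
8. Sami Davies, Thomas Rothvoss, and Yihao Zhang. A tale of Santa Claus, hypergraphs and matroids. In *SODA*, 2020.
9. Jack Edmonds. Paths, trees, and flowers. *Canadian Journal of Mathematics*, 17:449–467, 1965.
10. Takuro Fukunaga. Integrality gap of time-indexed linear programming relaxation for coflow scheduling. In *APPROX/RANDOM*, LIPIcs, article 36, 2022.
11. Alessandra Graf, David G. Harris, and Penny Haxell. Algorithms for weighted independent transversals and strong colouring. In *SODA*, 2021. arXiv:1907.00033.
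12. Alessandra Graf and Penny Haxell. Finding independent transversals efficiently. *Combinatorics, Probability and Computing*, 29(5):780–806, 2020.
13. Penny E. Haxell. A condition for matchability in hypergraphs. *Graphs and Combinatorics*, 11(3):245–248, 1995.
14. Penny E. Haxell. A note on vertex list colouring. *Combinatorics, Probability and Computing*, 10(4):345–347, 2001.
15. Roy Meshulam. Domination numbers and homology. *Journal of Combinatorial Theory, Series A*, 102(2):321–330, 2003.
16. Lukáš Poláček and Ola Svensson. Quasi-polynomial local search for restricted max-min fair allocation. *ACM Transactions on Algorithms*, 12(2), 2016.
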